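# TEAMS OF IDENTIFYING FUNCTIONALS AND THE ROOTS OF A BUSY BEAVER FUNCTION

Claude

*Autonomous unpublished manuscript*

Klette [9] measures a set of recursive functions by the arithmetical level of the functionals that identify it. His levels can be lowered by padding the hypotheses, so the real limit to improvement lies in the size of the hypotheses. We study this limit for teams of functionals identifying the functions that vanish almost everywhere. The size function of a team bounds its smallest correct hypothesis in terms of the least Gödel number. Let $B$ be the busy beaver function relative to the halting problem. Up to recursive rescaling we prove:

(A) For $k$ functionals from $\Sigma_2^{(\mathrm{fn})}$, that is, for $k$ ordinary strategies, the $k$-fold iterate of the size function is at least $B$. For $k$ functionals from $\Pi_2^{(\mathrm{fn})}$, the $(k+1)$-fold iterate is at least $B$. Both bounds are attained.

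(B) No finite team from $\Sigma_2^{(\mathrm{fn})}\cap\Pi_2^{(\mathrm{fn})}$, the class of Klette's Theorem 5, stays below any compositional root of $B$ that is regular in the sense of Definition 3.

## 1. Introduction

The notation follows [9] and [11]. We fix a Gödel numbering $\varphi$ and a pairing function $\tau$. The domain of $\varphi_z$ is $D_z$, the halting set is $K$, and $\mathcal R$ is the set of total recursive functions. For $g\in\mathcal R$ let $\min g$ be its least Gödel number. Put
$$U_1=_{\rm df}\{g\in\mathcal R\mid g(x)=0\text{ for almost all }x\}.$$

A *functional* $A$ is a partial map from total functions to numbers, and $L(A)=\{g\mid \varphi_{A(g)}=g\}$. Functionals are classified by their graphs, and we omit the superscript (fn). By Gold [8], the $\Sigma_2$ functionals are the maps $g\mapsto\lim_t F(g^t)$, where $F$ is a recursive *strategy* and $g^t$ codes $g(0),\dots,g(t)$.

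The classes GN and $\mathrm{GN}_e$ consist of the sets identifiable in the limit and finitely, respectively. The class $\mathrm{NUM}^\subseteq$ consists of the subsets of effectively enumerable subsets of $\mathcal R$. Thus $U_1\in\mathrm{NUM}^\subseteq\subseteq\mathrm{GN}$. Theorems 3–6 of [9] say:

(1) A set is in GN (in $\mathrm{GN}_e$) iff it is contained in $L(A)$ for some $A\in\Sigma_2$ (some $A\in\Sigma_1$).

(2) If the set is also in $\mathrm{NUM}^\subseteq$, one can take $A\in\Sigma_2\cap\Pi_2$ (respectively $A\in\Sigma_0$).

**Example 1.** Let pad be a recursive injection with recursive range and $\varphi_{\mathrm{pad}(a,x)}=\varphi_a$. Replace the final hypothesis $a$ of a strategy by $\mathrm{pad}(a,t)$, where $t$ is the exact moment of convergence. The resulting functional is $\Pi_1$. Likewise, padding with the least witness turns a $\Sigma_1$ functional into a $\Sigma_0$ functional. So (2) holds without the assumption of enumerability.

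A single $\Pi_2$ functional even identifies all of $\mathcal R$. This is essentially the theorem on partial identification of Osherson, Stob and Weinstein [10]. We therefore take the size of the hypotheses into account.

**Definition 1.** A team $A_1,\dots,A_k$ *identifies* $U$ if $U\subseteq L(A_1)\cup\dots\cup L(A_k)$. Its *size function* on $U$ is the least nondecreasing function $H$ such that $H(n)\ge n$ and, for each $g\in U$, there is an $l$ with
$$g\in L(A_l)\quad\text{and}\quad A_l(g)\le H(\min g).$$

As usual for teams (Smith [13]), the successful member need not be indicated.

**Definition 2.** A *scale* is a strictly increasing recursive function. We write $h\preceq h'$ if $h\le p\circ h'\circ p$ for some scale $p$. The $k$-fold iterate of $h$ is $h^{[k]}$. Finally,
$$B(n)=_{\rm df}\max\bigl(\{0\}\cup\{\operatorname{card}D_z\mid z\le n,\ D_z\text{ finite}\}\bigr).$$

This is a form of the "beeping" busy beaver function of [1].

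**Definition 3.** Let $m\ge2$. A *regular $m$-th root* of $B$ is a strictly increasing function $u$ with a $\Pi_2$ graph such that

(i) for every recursive $p$ we have $p(u(n))\le u(n+1)$ for almost all $n$;

(ii) $B\le u^{[m]}\le B\circ r$ for some scale $r$.

**Theorem 1.** *For every $m\ge2$ there is a regular $m$-th root of $B$. For each such root $u$:*

(a) *Every set in* GN *is identified with $H\preceq u$ by $m$ functionals from $\Sigma_2$. For $U_1$, fewer do not suffice.*

(b) *The set $\mathcal R$ is identified with $H\preceq u$ by $m-1$ functionals from $\Pi_2$. Already for $U_1$, fewer do not suffice.*

(c) *No finite team from $\Sigma_2\cap\Pi_2$ identifies $U_1$ with $H\preceq u$.*

Just above these levels the question disappears: the graph of $g\mapsto\min g$ is the intersection of a $\Sigma_2$ set and a $\Pi_2$ set (compare Schubert [12]).

The closest earlier work concerns a single strategy. Freivalds [6] introduced identification with a recursively bounded size function, and Kinber showed that this is a real restriction; see Chen [5]. Ambainis, Case, Jain and Suraj [2] study bounds that are computable in the limit. Our lower bound for one strategy is a quantitative form of Kinber's result. The bounds for teams and for $\Pi_2$ functionals are, to our knowledge, new.

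We use three elementary facts.

**Lemma 1.** (a) *From an index of a $K$-partial recursive $\psi$ one effectively obtains a recursive $r$ such that, whenever $\psi(x)$ is defined, $D_{r(x)}$ is finite and has at least $\psi(x)$ elements. In particular $\psi(x)\le B(r(x))$. For each $K$-recursive $f$ there is a scale $s$ with $f\circ B\le B\circ s$.*

(b) *The graph of $B$ is $\Pi_2$.*

(c) *Given a number $d$ and a $\Pi_2$ index of a set $X$ with at most one element, one can compute with oracle $K$ a number $y\le d$ such that $X\cap[0,d]\subseteq\{y\}$.*

*Proof.* (a) Approximate the computation of $\psi(x)$ along an enumeration of $K$, and put into $D_{r(x)}$ every number smaller than some approximate output. If $\psi(x)$ is defined, the approximations settle on it. For the last assertion, apply this to $z\mapsto f(\operatorname{card}D_z)$ and to the constant $f(0)$.

(b) The relation $\operatorname{card}D_z=y$ is $K$-decidable. So $B(n)$ is the maximum of a uniformly $K$-decidable finite set.

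(c) Enumerate the complement of $X$ with oracle $K$ until just one number $\le d$ is left. ∎

For $\varphi_z$ identified by a given strategy, the oracle $K$ finds from $z$ the final hypothesis and the moment of convergence. Hence Example 1 and Lemma 1(a) give:

(3) Every set in GN is identified by one $\Pi_1$ functional with $H\preceq B$.

## 2. Lower bounds

In this section no regularity is assumed of $H$.

**Theorem 2.** *Let $A_1,\dots,A_k$ identify $U_1$ with size function $H$.*

(a) *If all $A_l$ are in $\Sigma_2$, then $B\le(H\circ p)^{[k]}$ for some scale $p$.*

(b) *If all $A_l$ are in $\Pi_2$, then $B\le(H\circ p)^{[k+1]}$ for some scale $p$.*

**Theorem 3.** *If finitely many functionals from $\Sigma_2\cap\Pi_2$ identify $U_1$ with size function $H$, then there is a $K$-recursive $f$ such that $B(n)\le H(f(n))$ for infinitely many $n$.*

Both proofs use a lemma that lets us choose the approximate size of $\min g$ after seeing the hypotheses about $g$.

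A *plan* is a possibly nonterminating algorithm which, for a sequence $(g_i)_{i\in N}$ of total functions, has the jumps $g_i'$ as its oracle. In particular it can use $K$. We call the numbers $i$ *slots*. Every slot has a *threshold*, initially $0$, which the plan may raise. The plan may also *close* a slot $i$, once, with a *bound* $T_i$. We require that the threshold of such a slot never exceeds $T_i+1$, and we denote its final threshold by $\theta_i$.

**Lemma 2.** *For every plan there are a scale $p$ and a sequence $(g_i)$ with uniformly $K$-recursive jumps such that, in the run on this sequence, every closed slot $i$ satisfies*
$$g_i\in U_1\quad\text{and}\quad\theta_i\le\min g_i\le p(\max(i,\theta_i)).$$

The proof combines the usual lowness restraints [14] with programs that take finite advice about the first requirements, as in Blum's speed-up theorem [3].

*Proof.* Read the $c$-th $K$-enumerable set $W_c^K$ as a set of messages of the forms "$\theta_i>a$" and "$T_i=T$". Fix $c$ and $i$. We effectively obtain recursively enumerable sets $E_a$ $(a\in N)$ and $E$ with these properties:

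- $E_a$ is finite iff "$\theta_i>a$" belongs to $W_c^K$. This uses the $\Sigma_2$-completeness of finiteness.
- If "$T_i=T$" belongs to $W_c^K$ for exactly one $T$, then $E$ is finite and $\operatorname{card}E\ge T$. This uses Lemma 1(a).

We enumerate a set $G$ that contains at most one number from each *column* $\{\tau(a,y)\mid y\in N\}$. Column $a$ carries a marker $x_a$, initially greater than $a$. Let $C(j,s)$ be the computation of the $j$-th oracle machine on input $j$, using the part of $G$ enumerated before stage $s$, provided it halts within $s$ steps and queries only numbers $\le s$. It is *new* if it exists and is not the same computation as $C(j,s-1)$. Stage $s$ has two steps.

1. For each $a\le s$: if $E_a$ receives an element at this stage, or $C(j,s)$ is new for some $j<a$, move $x_a$ upwards in its column to a number greater than $s$.
2. For each $a\le s$ not exceeding the current cardinality of $E$: if column $a$ does not yet meet $G$, and $\varphi_a(x_a)$ yields $0$ within $s$ steps, put $x_a$ into $G$.

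Let $g_{c,i}$ be the characteristic function of $G$. By step 1, a computation $C(j,s)$ can be destroyed only by an element of a column $a\le j$. This happens at most $j+1$ times. So each $j$ has finitely many new computations, and the truth value of "$C(j,s)$ exists" converges to that of $j\in G'$. By the limit lemma, the jumps of the $g_{c,i}$ are $K$-recursive uniformly in $c$ and $i$. Moreover, $x_a$ comes to rest iff $E_a$ is finite.

Run the plan on $(g_{c,i})_{i\in N}$. List "$\theta_i>a$" when the threshold of $i$ exceeds $a$, and "$T_i=T$" when $i$ is closed with bound $T$. This list is $W^K_{f(c)}$ for a recursive $f$. By the recursion theorem choose $c$ with $W_c^K=W_{f(c)}^K$, and put $g_i=g_{c,i}$.

Let $i$ be closed. Then $E$ is finite, so $G$ is finite and $g_i\in U_1$.

If $a<\theta_i$, then $a\le T_i\le\operatorname{card}E$, and $x_a$ comes to rest. If column $a$ receives an element $x$, then $\varphi_a(x)=0$ and $g_i(x)=1$. Otherwise, at the final position of the marker, $g_i(x_a)=0$ while $\varphi_a(x_a)$ is undefined or nonzero. In both cases $\varphi_a\ne g_i$. Hence $\min g_i\ge\theta_i$.

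If $a\ge\theta_i$, the marker $x_a$ tends to infinity. Membership in $G$ of a number in column $a$ is then settled once the marker has passed it. To decide the other columns it suffices to know the set $Y$ of those $a<\theta_i$ whose column meets $G$. Thus a Gödel number of $g_i$ is given by a total recursive function of $i,\theta_i,Y$. Taking the maximum over all $Y\subseteq[0,\theta_i)$ yields $p$. ∎

Suppose $A_1,\dots,A_k$ identify $U_1$ with size function $H$. Call the defined numbers among $A_1(g_i),\dots,A_k(g_i)$ the *values* of slot $i$. A slot has at most $k$ values, and Lemma 2 gives:

(4) Every closed slot $i$ has a value $a$ with $\theta_i\le a\le H(p(\max(i,\theta_i)))$.

*Proof* (Theorem 2(a)). The values of $i$ can be enumerated with oracle $g_i'$. Put $M_0=1$ and $M_j=jM_{j-1}+1$. Reserve for each $e$ the set of slots $I_e=\{\tau(e,y)\mid y<M_k\}$.

The plan treats all $e$ in parallel. It waits until $K$ shows that $D_e$ is finite, closes all slots of $I_e$ with bound $T=\operatorname{card}D_e$, and calls the routine $Q_k(I_e,0)$ defined next.

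A call $Q_j(I,\theta)$ receives $M_j$ slots, each having threshold $\theta$ and at least $k-j$ values below $\theta$. A value is *visible* to this call if it has been enumerated and lies in $[\theta,T]$. The call sets $J=I$ and tries to perform rounds $r=1,\dots,j$:

> Wait until every slot in $J$ has at least $r$ visible values. Then abort the call made in the preceding round, if any, together with its subcalls. Let $v_i$ be the least visible value of $i\in J$. Remove from $J$ a set $I'$ of $M_{j-1}$ slots with the smallest $v_i$. Raise their thresholds to $\theta'=1+\max_{i\in I'}v_i$, and start $Q_{j-1}(I',\theta')$ in parallel.

Each slot of $I'$ has a value in $[\theta,\theta')$, so the new call satisfies the stated conditions. The set $J$ never becomes empty, and no threshold exceeds $T+1$.

Apply Lemma 2. After enlarging $p$, we may write $\max(e,\theta_i)$ in (4) for $i\in I_e$. Put $h(x)=H(p(x))+1$, and fix $e$ with $D_e$ finite. We show by induction on $j$:

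(5) If $Q_j(I,\theta)$ is called and never aborted, then $T<h^{[j]}(\max(e,\theta))$.

The routine $Q_0$ is never called, since its slot would have $k$ values below $\theta$ and one more by (4).

Let $j\ge1$, let $x=\max(e,\theta)$, and let $r$ be the number of rounds performed. Some slot $i$ that stays in $J$ forever has at most $r$ values in $[\theta,T]$. For $r<j$ this holds because round $r+1$ never takes place. For $r=j$ it holds because $k-j$ values lie below $\theta$. The threshold of $i$ remains $\theta$, so by (4) it has a value $a$ with $\theta\le a<h(x)$.

If $r=0$, then $T<a<h(x)\le h^{[j]}(x)$.

If $r>0$, all values of $i$ in $[\theta,T]$ were visible in round $r$, so in that round $v_i\le a$. Since $i$ was not removed, $\theta'\le v_i+1\le h(x)$. The call made in round $r$ is never aborted, and therefore
$$T<h^{[j-1]}(\max(e,\theta'))\le h^{[j]}(x).$$

This proves (5), and so $\operatorname{card}D_e<h^{[k]}(e)$. With $p_1(x)=p(x+1)$, induction gives $h^{[j]}(e)\le(H\circ p_1)^{[j]}(e)+1$. By monotonicity, $B\le(H\circ p_1)^{[k]}$. ∎

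Part (b) of Theorem 2 follows from part (a) and the next lemma, applied to $U_1$.

**Lemma 3.** *If $k$ functionals from $\Pi_2$ identify a set $U\in\mathrm{GN}$ with size function $H$, then $k+1$ functionals from $\Sigma_2$ identify $U$ with size function at most $H$.*

*Proof.* Let $A_1,\dots,A_k$ be the given team, and take $C_0\in\Sigma_2$ with $U\subseteq L(C_0)$. The sets
$$X_{l,b}=\{a\mid\varphi_b\text{ is total and }A_l(\varphi_b)=a\}$$
are uniformly $\Pi_2$ and have at most one element. Lemma 1(c), with $d=b$, gives $K$-recursive functions $s_l$ such that $X_{l,b}\cap[0,b]\subseteq\{s_l(b)\}$. The functionals $C_l=s_l\circ C_0$, $1\le l\le k$, are in $\Sigma_2$.

For $g\in U$ let $a=A_l(g)\le H(\min g)$ be a correct hypothesis. If $a\le C_0(g)$, then $C_l(g)=a$. Otherwise $C_0(g)$ is a smaller correct hypothesis. ∎

*Proof* (Theorem 3). Let the team have $k$ members. Now $g_i'$ *decides* whether a given number is a value of $i$. So a plan can check that a slot has no value in an interval before closing it.

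Reserve for each $n$ the slots $\tau(n,y)$, $y<(n+1)^k$, and treat all $n$ in parallel. Phase $l$ begins with $(n+1)^{k-l}$ unclosed slots. They have a common threshold $t_l$, and each has at least $l$ values below $t_l$. Initially $t_0=0$.

If $l<k$, divide these slots into equal groups $I_0,\dots,I_n$, and do the following for $t=t_l,t_l+1,\dots$:

> If there is an unclosed group all of whose slots have a value in $[t_l,t]$, choose one, raise its thresholds to $t_{l+1}=t+1$, and pass to phase $l+1$ with this group. Otherwise close, with bound $t$, every unclosed group $I_e$ for which $\operatorname{card}D_e\le t$.

If phase $k$ is reached, close its slot with bound $t_k$.

Apply Lemma 2, enlarging $p$ so that (4) holds with $\max(n,\theta_i)$ for the slots of $n$. By (4), phase $k$ is never reached. So for each $n$ some phase $l<k$ lasts forever. During this phase, every $I_e$ with $D_e$ finite is closed at some $t\ge\operatorname{card}D_e$. One of its slots has no value in $[t_l,t]$, and by (4) we get $t<H(p(\max(n,t_l)))$. Hence
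$$B(n)\le H(p(\max(n,t_l))).$$

Take the least $l$ such that phase $l$ lasts forever for infinitely many $n$. Phase $l$ is then reached for almost all $n$. Since the jumps are uniformly $K$-recursive, $n\mapsto p(\max(n,t_l))$ extends to a $K$-recursive function $f$. This $f$ is as required. ∎

## 3. Upper bounds

**Theorem 4.** *Let $k\ge1$, and let $u$ be a nondecreasing function with a $\Pi_2$ graph such that $u(n)\ge n$ and $B\le u^{[k+1]}$. Then $k$ functionals from $\Pi_2$ identify $\mathcal R$ with $H\preceq u$.*

We use the amalgamation of programs (see Freivalds and Wiehagen [7]), in a form close to the "pockets" of Brattka [4, Proposition 18]. The $l$-th functional amalgamates $l$ times, over ranges given by the iterates of $u$.

*Proof.* Write $a\sim b$ if $\varphi_a$ and $\varphi_b$ agree wherever both are defined. This relation is $K$-decidable. Put
$$\delta(a)=_{\rm df}\min\{n\mid\exists b,b'\le n\ [b\sim a\ \&\ b'\sim a\ \&\ b\not\sim b']\},$$
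with $\min\emptyset=\infty$. Then $\delta(a)=\infty$ iff $\varphi_a$ is total. The relation $\delta(a)\le n$ is $K$-decidable, and $\varphi_a\subseteq\varphi_{a'}$ implies $\delta(a)\le\delta(a')$.

If $\delta(a)\le n$, put $\alpha(a,n)=a$ and call this step *idle*. Otherwise the union of $\varphi_a$ and all $\varphi_b$ with $b\le n$, $b\sim a$ is a function. Let $\alpha(a,n)$ be a Gödel number of it, computed from this finite list of programs. The function $\alpha$ is $K$-recursive and has a recursive majorant. Also $\varphi_a\subseteq\varphi_{\alpha(a,n)}$, and:

(6) If $\varphi_z$ is total, $\varphi_a\subseteq\varphi_z$ and $\max(z,n)<\delta(a)$, then $\varphi_{\alpha(a,n)}\subseteq\varphi_z$.

Indeed, $z\sim a$, so every $b\le n$ with $b\sim a$ satisfies $b\sim z$.

Given a scale $q$, define for $j\in N$ and $1\le l\le k$
$$n_{j,l}=u^{[l]}(q(j)),\qquad a_{j,0}=j,\qquad a_{j,l}=\alpha(a_{j,l-1},n_{j,l}).$$
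For fixed $j$, if one step is idle, then so are all later ones. The iterates of $u$ have $\Pi_2$ graphs, because the intermediate values are bounded by the final one.

**Lemma 4.** *The scale $q$ can be chosen so that, for all $j$, either $\delta(a_{j,k})=\infty$ or $\delta(a_{j,k})\le B(q(j))$.*

*Proof.* Define a $K$-partial recursive function $\psi(c,j,l)$ for $0\le l\le k$ as follows. Compute $x=\varphi_c(j)$ and set $b_0=j$. For $i=1,\dots,l$, search for $d=\delta(b_{i-1})$, apply Lemma 1(c) to $d$ and $\{u^{[i]}(x)\}$ to get $y$, and set $b_i=\alpha(b_{i-1},y)$. Finally search for $\delta(b_l)$ and output it.

By Lemma 1(a) there is a recursive $r(c,j)$, strictly increasing in $j$, such that $\psi(c,j,l)\le B(r(c,j))$ whenever the left side is defined. By the recursion theorem choose $c$ with $\varphi_c(j)=r(c,j)$ for all $j$, and let $q=\varphi_c$.

Suppose $\delta(a_{j,k})<\infty$, and let $l$ be the number of non-idle steps. For $1\le i\le l$ we have $n_{j,i}<\delta(a_{j,i-1})<\infty$, so the computation of $\psi$ finds $b_i=a_{j,i}$. Thus $\delta(a_{j,k})=\delta(a_{j,l})=\psi(c,j,l)\le B(q(j))$. ∎

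Fix this $q$. For $1\le l\le k$ and $g\in\mathcal R$, let $j$ be least with $\varphi_{a_{j,l}}=g$. Such a $j$ exists, since every Gödel number of $g$ has this property. Let $d$ be the least number such that

(7) $\delta(a_{i,l})\le d$ for all $i<j$ with $a_{i,l}\sim a_{j,l}$.

It exists because these $a_{i,l}$ compute proper subfunctions of $g$. Define
$$A_l(g)=_{\rm df}\mathrm{pad}(a_{j,l},\langle j,n_{j,l},d\rangle),$$
and leave $A_l$ undefined outside $\mathcal R$. Then $L(A_l)=\mathcal R$.

*The graph of $A_l$ is $\Pi_2$.* The equation $A_l(g)=\mathrm{pad}(a,\langle j,n,d\rangle)$ holds iff $\varphi_a=g$, $n=n_{j,l}$, $a=a_{j,l}$, and $d$ is least with (7). Here (7) guarantees the minimality of $j$. All numbers $n_{i,t}$ with $i\le j$ and $t\le l$ are at most $n$. They can therefore be introduced by a bounded existential quantifier and verified by $\Pi_2$ conditions. Given these numbers, all remaining conditions are $K$-decidable, except for the $\Pi_2$ condition $\varphi_a=g$.

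*One of the hypotheses is small.* Let $g=\varphi_z$ be total and put $w=u(q(z))$, so that $w\ge u(z)\ge z$. Let $j$ be least such that, for some $t$ with $0\le t\le k$,

(8) $\varphi_{a_{j,t}}\subseteq g$ and $\delta(a_{j,t})>w$.

Then $j\le z$, so $n_{j,1}\le w$. Let $l\le k$ be greatest with $n_{j,l}\le w$. By (6), property (8) passes from $t$ to $t+1$ as long as $t<l$. So we may assume $t\ge l$. We claim that $\varphi_{a_{j,l}}=g$.

(i) Suppose $z\le n_{j,l}$. Step $l$ is not idle, for otherwise $\delta(a_{j,t})\le n_{j,l}\le w$. Since $z\sim a_{j,l-1}$, the union formed at step $l$ includes $\varphi_z$. Hence it equals $g$.

(ii) Suppose $z>n_{j,l}$. Then $u(n_{j,l})\le u(z)\le w$, so $l=t=k$ by the choice of $l$. Furthermore,
$$B(q(j))\le u^{[k+1]}(q(j))=u(n_{j,k})\le w<\delta(a_{j,k}).$$
By Lemma 4, $\varphi_{a_{j,k}}$ is total, and by (8) it equals $g$.

By the minimality of $j$, every $i<j$ with $\varphi_{a_{i,l}}\subseteq g$ has $\delta(a_{i,l})\le w$. So $j$ is the number used in the definition of $A_l(g)$, and $d\le w$. Also $j\le w$ and $n_{j,l}\le w$. The recursive majorant of $\alpha$ bounds $a_{j,l}$ by a recursive function of $w$. Hence $A_l(g)\le p(u(q(z)))$ for a scale $p$ independent of $z$. ∎

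Already for two strategies, the iteration in Theorem 2 cannot be replaced by a pointwise lower bound that dominates all recursive functions.

**Conclusion 1.** *Every set in* GN *is identified by two strategies whose size function lies below some recursive function at infinitely many arguments.*

*Proof.* Put $b_0=0$ and $b_{i+1}=b_i+B(b_i)+1$. Let $u(n)$ be the least $b_i>n$. Then $B\le u^{[2]}$, and the graph of $u$ is $\Pi_2$ by Lemma 1(b). Theorem 4 and Lemma 3 give two strategies with $H\le p\circ u\circ p$ for a scale $p$. For the infinitely many $n$ such that $p(n)<b_i\le p(n+1)$ for some $i$, we have $H(n)\le p(p(n+1))$. ∎

## 4. Roots

**Lemma 5.** *For every $m\ge2$ there is a regular $m$-th root of $B$.*

*Proof.* The function
$$f(x)=x+1+\max\bigl(\{0\}\cup\{\varphi_a(x)\mid a\le x,\ x\in D_a\}\bigr)$$
is $K$-recursive and dominates every recursive function. Put $u(0)=1$ and, for $n\ge1$,
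$$u(n)=\max\bigl(\{f(u(n-1))\}\cup\{B(i)\mid u^{[m-1]}(i)=n\}\bigr).$$
Since $u(x)>x$, the condition $u^{[m-1]}(i)=n$ depends only on $u(0),\dots,u(n-1)$. Clearly $u$ is strictly increasing, condition (i) of Definition 3 holds, and $B\le u^{[m]}$.

All values of $u$ and $B$ used in obtaining $u(n)$ are at most $u(n)$. So the graph of $u$ is $\Pi_2$, by bounded quantification and Lemma 1(b).

On the interval $[0,u^{[m-1]}(n)]$ the recursion uses $B(i)$ only for $i\le n$. Thus $u^{[m]}(n)$ can be computed with oracle $K$ from $n$ and the set $\{z\le n\mid D_z\text{ finite}\}$. Apply Lemma 1(a) and take the maximum over all subsets of $[0,n]$. This gives a scale $r$ with $u^{[m]}\le B\circ r$. ∎

**Lemma 6.** *Let $u$ be a regular $m$-th root of $B$.*

(a) *If $H\preceq u$ and $p$ is a scale, then for every $k\ge1$ there is a scale $q$ with $(H\circ p)^{[k]}\le u^{[k]}\circ q$.*

(b) *The function $u$ dominates every $K$-recursive function.*

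*Proof.* (a) For each scale $s$, condition (i) gives a constant $c$ such that $s(u(n))\le s(u(n+c))\le u(n+c+1)$ for all $n$. So in a composition of scales and copies of $u$, the scales can be moved to the right one after another.

(b) For a scale $s$, condition (i) gives $s(n+1)\le s(u(n)+1)\le u(n+1)$ for almost all $n$. So $u$ dominates every recursive function.

Let $f$ be $K$-recursive and, without loss of generality, nondecreasing. By condition (ii) and Lemma 1(a) there is a scale $s$ such that, for almost all $j$,
$$f(u^{[m]}(j+1))\le B(s(j))\le u^{[m]}(s(j))\le u^{[m+1]}(j).$$
For these $j$ and for $u^{[m]}(j)\le n\le u^{[m]}(j+1)$, it follows that $f(n)\le u(n)$. ∎

*Proof* (Theorem 1). Roots exist by Lemma 5. Let $u$ be one, with $r$ as in Definition 3. The positive part of (b) is Theorem 4 with $k=m-1$. The positive part of (a) then follows by Lemma 3.

Suppose that a team smaller than stated in (a) or (b) identifies $U_1$ with $H\preceq u$. By Theorem 2 and Lemma 6(a), $B\le u^{[k]}\circ q$ for some $k<m$ and some scale $q$. Hence $u^{[m]}\le u^{[k]}\circ q\circ r$. Since $u$ is strictly increasing, $u^{[m-k]}\le q\circ r$, contrary to Lemma 6(b).

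Finally, suppose that a finite team from $\Sigma_2\cap\Pi_2$ identifies $U_1$ with $H\preceq u$. By Lemma 6(a), $H\le u\circ q$ for a scale $q$. Take $f$ from Theorem 3; we may assume it is nondecreasing. By Lemma 6(b), $q(f(r(j+1)))<u(j)$ for almost all $j$. For these $j$ and for $r(j)\le n<r(j+1)$,
$$H(f(n))\le u(q(f(r(j+1))))<u^{[2]}(j)\le u^{[m]}(j)\le B(r(j))\le B(n).$$
Thus $H(f(n))<B(n)$ for almost all $n$, contrary to Theorem 3. ∎

By Lemma 6(a), the teams in Theorem 1(a) and (b) satisfy $(H\circ p)^{[m]}\preceq B$ for every scale $p$. Together with (3), this shows that both bounds of Theorem 2 are attained, up to recursive rescaling, for every $k\ge1$.
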